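# Minimizing buffered probability of exceedance at several thresholds: how many convex programs are needed

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing buffered probability of exceedance at one threshold in a convex stochastic programming problem is known to reduce, under mild assumptions, to a single convex program. Here it is shown that no comparable reduction exists for a weighted sum over several thresholds, and the extra effort is measured. Suppose there are finitely many scenarios, and the feasible set is compact, convex, and accessed through a solver for arbitrary quasi-convex objectives. Let the optimal value be at least $p$ and the desired relative accuracy be $\delta$, where $p\le\delta$ and $\delta$ is small enough. Allow any number of thresholds whose range is at most $\Lambda$ times their least gap. The worst-case number of solver calls is then $(1/p)^{\Theta(\delta^{-1/3})}$ when $\delta^{-1/3}\log(1/p)\le\Lambda\le 1/p$, and $(1/p)^{\Theta(1/\delta)}$ when $\Lambda=\infty$. The lower bounds hold for randomized methods on one-stage problems with affine costs. For explicit linear data with equally spaced thresholds and optimal value at least $1/16$, the exponent $1/3$ also governs running time, under the exponential time hypothesis.

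**Keywords** Convex stochastic programming · Buffered probability of exceedance · Mixtures over thresholds · Progressive hedging algorithm · Oracle complexity · Approximation schemes

**Mathematics Subject Classification** 90C15 · 90C26 · 90C60

## 1 Introduction

Concerns about reliability are seldom tied to a single level of loss. A structure may be rated for several grades of damage, and a project may face one penalty for a modest overrun and another for a large one. Probabilities of such events are awkward to optimize. This led Rockafellar and Royset [17] to the buffered probability of failure, and Mafusalov and Uryasev [10] to its study at a general threshold $\tau$. For a random cost $X$ with $EX<\tau<\max X$, the *buffered probability of exceedance* $\mathrm{bPOE}_\tau(X)$ is the probability of the upper tail of $X$ whose mean is $\tau$.

Rockafellar and Uryasev [19] showed that, after one extra variable and a change of coordinates, minimizing $\mathrm{bPOE}_\tau$ of a convex cost becomes a convex program in the format of the progressive hedging algorithm [20]. They were guided by Rockafellar's treatment [15] of conditional value-at-risk (CVaR). That treatment also covers *mixtures* of CVaR at several levels, at the price of one variable per level. It is natural to ask whether the result in [19] can likewise be extended to a mixture

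$$
\Phi(X)=\sum_{j=1}^m\mu_j\,\mathrm{bPOE}_{\tau_j}(X),\qquad \mu_j>0,\quad \sum_{j=1}^m\mu_j=1. \tag{1.1}
$$

This is the buffered form of an expected penalty in which $\mu_j$ is charged for exceeding $\tau_j$. It also bounds the probability that a load $X$ exceeds an independent capacity equal to $\tau_j$ with probability $\mu_j$.

The closest earlier work on such objectives is that of Liu, Cui and Pang [8]. They treat a distributionally robust version of mixed bPOE as a nonconvex compound stochastic program, and seek stationary points through a sequence of convex majorants. Since bPOE is the minimum of a ratio, the literature on sums of ratios is relevant too. It offers NP-hardness results [6,11] and grid-based approximation schemes whose effort is exponential in the number of ratios [3,13]. In (1.1), however, all the ratios come from one random variable and constrain each other. As far as we know, the cost of global minimization in this situation has not been determined.

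Our aim is to determine it in terms of the number of convex programs that must be solved. A complete run of progressive hedging counts as one unit. For distinct thresholds with $m\ge2$, call the ratio of their range to their least gap the *spread*. Consider problems with spread at most $\Lambda$ and optimal value at least $p$, to be solved within a factor $1+\delta$, where $p\le\delta$ and $\delta$ is small enough. We prove that the number required in the worst case is

$$
(1/p)^{\Theta(\delta^{-1/3})}\ \text{ if }\ \delta^{-1/3}\log(1/p)\le\Lambda\le 1/p,
\qquad
(1/p)^{\Theta(1/\delta)}\ \text{ if }\ \Lambda=\infty. \tag{1.2}
$$

Theorem 3 also gives the transition between these cases. Thus the single convex program of [19] cannot be replaced, for mixtures, even by a number of them that is polynomial in $1/p$ and $1/\delta$. On the other hand, the exponent $1/\delta$ that comes from a plain grid can be much improved when the spread is moderate.

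The cube root arises as follows. The reciprocal of bPOE is convex in the threshold [10]. The amount of information that locates the slope of a convex curve to first order also locates the curve itself to second order, as in the entropy estimates of Dudley [5] and Bronshtein [2]. We use a convex majorant whose error is the *product* of these two errors, and so is of third order.

Sect. 2 fixes the model. The upper bound is developed in Sect. 3, and the examples that match it in Sect. 4. Sect. 5 turns to running time for explicitly given linear data. Throughout, logarithms are natural, and the constants in $O$, $\Omega$ and $\Theta$ are absolute. The results are asymptotic, and we have not tried to make those constants small.

## 2 Background in buffered probabilities and convex subproblems

We work in the framework of [19, Sect. 2]. A finite set $\Xi$ of scenarios carries probabilities $\pi(\xi)>0$, and a policy $x(\cdot)$ assigns a vector $x(\xi)\in\mathbb R^n$ to each scenario. The nonanticipative policies form a subspace $\mathcal N$, which in the one-stage case consists of the constant policies. The set $\mathcal C$ consists of the policies with $x(\xi)\in C(\xi)$ for all $\xi$. We assume throughout that the sets $C(\xi)$ are compact and convex and that $\mathcal C\cap\mathcal N\ne\emptyset$.

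Finite convex functions $f(\cdot,\xi)$ give each policy a random cost $X_f(x(\cdot)):\xi\mapsto f(x(\xi),\xi)$. The problem is to

$$
\text{minimize }\ \Phi\big(X_f(x(\cdot))\big)\ \text{ over }\ x(\cdot)\in\mathcal C\cap\mathcal N. \tag{2.1}
$$

A feasible policy is *$\delta$-optimal* if its value is at most $1+\delta$ times the optimal value.

Write $[t]_+=\max\{0,t\}$. We rely on the formula of [10], in the form recorded in [19, (3.8)]:

$$
\mathrm{bPOE}_\tau(X)=
\begin{cases}
\min_{\lambda\ge0}E[\lambda(X-\tau)+1]_+&\text{if }\tau<\max X,\\
0&\text{if }\tau\ge\max X.
\end{cases} \tag{2.2}
$$

In particular, bPOE is nonincreasing in $\tau$. Put $V_X(q)=E[X-q]_+$. For $q<\tau$, the substitution $\lambda=1/(\tau-q)$ turns the expectation in (2.2) into $V_X(q)/(\tau-q)$. Consequently

$$
r>0,\quad q+rV_X(q)\le\tau\quad\Longrightarrow\quad \mathrm{bPOE}_\tau(X)\le 1/r. \tag{2.3}
$$

(If $V_X(q)=0$, the hypothesis gives $\max X\le\tau$.) Since $\lambda=0$ yields the value 1, the same substitution shows that

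$$
\mathrm{bPOE}_\tau(X)=1/R\in(0,1)\quad\Longrightarrow\quad \min_q\{q+RV_X(q)\}=\tau, \tag{2.4}
$$

with the minimum attained at some $q$ having $V_X(q)>0$. Through the minimization formula for CVaR [18], these facts give the familiar equivalence

$$
\mathrm{bPOE}_\tau(X)\le\beta\iff \mathrm{CVaR}_{1-\beta}(X)=\min_q\{q+\beta^{-1}V_X(q)\}\le\tau\qquad(0<\beta<1). \tag{2.5}
$$

Each term in (2.1) is therefore lower semicontinuous and quasi-convex in the policy, and (2.1) has a solution.

To count subproblems, we adopt a model that is generous to the method.

**Solver model.** *A method knows all the data of (2.1) except $\mathcal C$. In one call it submits a lower semicontinuous quasi-convex function $G$ of the policy, with values in $(-\infty,\infty]$, and receives a minimizer of $G$ over $\mathcal C\cap\mathcal N$. It may randomize and adapt to earlier answers, and all other computation is free. It must work whichever minimizers are returned.*

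One call can minimize a single bPOE, a mixture of CVaRs, or any convex majorant of the objective. Since $G$ may take the value $\infty$, closed convex side constraints such as (2.5) can be included.

**Remark** In one-stage problems with $C(\xi)\equiv C$, a call can also execute a scenario step of the algorithm in [19]. That step minimizes a lower semicontinuous strongly convex function $H(\lambda,y)$ over the cone generated by $\{1\}\times C$. It amounts to minimizing $G(x)=\min_{\lambda\ge0}H(\lambda,\lambda x)$ over $C$. This $G$ is lower semicontinuous by the coercivity of $H$. Each of its level sets is either the whole space or the image of a convex set under $(\lambda,y)\mapsto y/\lambda$ with $\lambda>0$, and hence is convex.

Our bounds will be expressed through

$$
L=\log\frac1p,\qquad \ell=\log\frac\Lambda p,\qquad
\kappa=\min\Big\{\Big(\frac{L\ell^2}{\delta}\Big)^{1/3},\ \frac L\delta\Big\}, \tag{2.6}
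$$

where $1\le\Lambda\le\infty$.

## 3 Adapting to several thresholds

Each term of (1.1) will be replaced by one of two kinds of convex majorant. The simpler kind is given by a *cap* $\beta\in(0,1]$:

$$
\psi(X)=\beta\ \text{ if }\mathrm{bPOE}_\tau(X)\le\beta,\qquad \psi(X)=\infty\ \text{ otherwise}. \tag{3.1}
$$

The other is given by a *pair* $(\rho,M)$ with $\rho\ge1$ and $M>0$:

$$
\psi(X)=\min_{q,r}\Big\{\frac1r\ \Big|\ r\ge\rho,\ \ V_X(q)\le M,\ \ q+\rho V_X(q)+(r-\rho)M\le\tau\Big\}, \tag{3.2}
$$

with value $\infty$ when the constraints cannot be met. The first two constraints imply $rV_X(q)\le\rho V_X(q)+(r-\rho)M$, which is one of McCormick's inequalities for a product [12]. Hence $\psi\ge\mathrm{bPOE}_\tau$ by (2.3).

Both kinds are convex, nondecreasing and lower semicontinuous in $X$. For (3.1) this follows from (2.5). For (3.2), the constraints describe a closed convex set of triples $(X,q,r)$ and are preserved when $X$ is lowered. They also force $EX-M\le q\le\tau$ and $\rho\le r\le\rho+(\tau-q)/M$, so $(q,r)$ stays bounded when $X$ does.

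**Problem Reformulation** *Assign a cap or a pair to each threshold $\tau_j$, and let $\psi_j$ be the resulting functional. Then*

$$
\text{minimize }\ \Psi\big(X_f(x(\cdot))\big)\ \text{ over }\ \mathcal C\cap\mathcal N,\qquad\text{where }\ \Psi=\sum\nolimits_j\mu_j\psi_j, \tag{3.3}
$$

*is a convex program whose objective is lower semicontinuous and majorizes the one in (2.1).*

The question is how many assignments must be tried before one of them is sure to be nearly tight.

**Theorem 1** *Let $0<p\le\delta\le1/64$, and let the thresholds have spread at most $\Lambda$. There is a list of $e^{O(\kappa)}$ functionals $\Psi$, formed as in (3.3) with suitably altered weights, such that every finitely supported random variable $X$ satisfies*

$$
\Phi(X)\le\min_\Psi\Psi(X)\le\Phi(X)+36\,\delta\max\{\Phi(X),p\}. \tag{3.4}
$$

*The list depends only on $\delta$, $p$, $\Lambda$, the thresholds and the weights.*

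**Proof** By an increasing affine change of the cost scale, we may assume $0\le\tau_1<\dots<\tau_m\le\Lambda$ with all gaps at least 1. Set $\eta=\delta p\ge p^2$, and write $b_j=\mathrm{bPOE}_{\tau_j}(X)$.

*Step 1: thinning the thresholds.* Let $\Gamma$ consist of $\eta$ and the powers $(1+\delta)^{-k}$, $k\ge0$, that exceed it. Then $|\Gamma|\le5L/\delta$, and rounding $t\in[0,1]$ upward to $\Gamma$ yields at most $\max\{(1+\delta)t,\eta\}$. With $W_j=\mu_1+\dots+\mu_j$ and $b_{m+1}=0$, we have

$$
\Phi(X)=\sum\nolimits_jW_j(b_j-b_{j+1}),\qquad b_j-b_{j+1}\ge0.
$$

Rounding every $W_j$ upward therefore gives a mixture $\Phi'$ with at most $|\Gamma|$ nonzero weights and $\Phi\le\Phi'\le(1+\delta)\Phi+\eta$. It suffices to treat mixtures with $m\le|\Gamma|$, and to prove for them that

$$
\min_\Psi\Psi(X)\le(1+31\delta)\Phi(X)+\eta. \tag{3.5}
$$

Indeed, (3.5) applied to $\Phi'$ gives the upper bound $(1+33\delta)\Phi+3\eta$, and with it (3.4).

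There are at most $2^{m+|\Gamma|}=e^{O(L/\delta)}$ nonincreasing assignments of caps from $\Gamma$, and the one obtained by rounding the $b_j$ upward satisfies (3.5). This settles the case $\ell\ge L/\delta$, in which $\kappa=L/\delta$. From now on $\ell<L/\delta$, so that

$$
L\le\ell\le\kappa=(L\ell^2/\delta)^{1/3}.
$$

We will derive an assignment from $X$, and show that it lies in a list of $e^{O(\kappa)}$ possibilities that can be written down without knowing $X$. Entries that arise from no $X$ do no harm, since every assignment gives a majorant.

*Step 2: isolating the core.* When $\eta<b_j<1$, put $R_j=1/b_j$. By (2.4) there are $q_j$ and $v_j=V_X(q_j)>0$ such that

$$
q_j+R_jv_j=\tau_j,\qquad q_j+R_kv_j\ge\tau_k \tag{3.6}
$$

for all such indices $j,k$. For $j<k$ this gives

$$
(R_k-R_j)v_k\le\tau_k-\tau_j\le(R_k-R_j)v_j. \tag{3.7}
$$

Thus $R_j$ increases with $j$, while $v_j$ does not increase. The indices fall into five consecutive groups, some perhaps empty:

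1. $b_j=1$;
2. $\eta<b_j<1$ and $v_j>\Lambda/\delta$;
3. $\eta<b_j<1$ and $\eta\le v_j\le\Lambda/\delta$, to be called the *core*;
4. $\eta<b_j<1$ and $v_j<\eta$;
5. $b_j\le\eta$.

For $j<k$ in the second group, (3.7) gives $R_k\le R_j+\delta$, so $b_j\le(1+\delta)b_k$. The fourth group has at most one member, because two members $j<k$ would give $1\le(R_k-R_j)v_j<1$. To each group other than the core we assign one common cap, namely its largest $b_j$ rounded upward to $\Gamma$. Then

$$
\psi_j(X)\le(1+3\delta)b_j+\eta\quad\text{outside the core}. \tag{3.8}
$$

The groups and their caps can be specified in at most $(m+1)^4|\Gamma|^2=e^{O(L)}$ ways. If the core is empty, we are done. Otherwise its indices will receive pairs $(\rho_j,M_j)$.

*Step 3: choosing $\rho_j$.* Let $h=1/\lceil\kappa/L\rceil$ and $a=1/\lceil\kappa/\ell\rceil$. Then

$$
h\le a\le1,\qquad a^2h\le\delta,\qquad h\le\tfrac14,\qquad L\le2h\kappa,\qquad \ell\le2a\kappa. \tag{3.9}
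$$

Divide the positive quadrant into cells $[\underline R,(1+h)\underline R)\times[\underline v,(1+a)\underline v)$, where $\underline R$ and $\underline v$ are integer powers of $1+h$ and $1+a$, respectively. The core points $(R_j,v_j)$ lie in $[1,p^{-2}]\times[p^2,\Lambda/p]$, which by (3.9) meets $O(\kappa)$ rows and columns. By monotonicity, the occupied cells lie on a staircase path of $O(\kappa)$ steps. Counting such paths and their subsets leaves $e^{O(\kappa)}$ possibilities for the set of occupied cells.

For an occupied cell whose first index is $j$, define

$$
T=q_j+\underline Rv_j=\tau_j-(R_j-\underline R)v_j,\qquad \Delta=ah\,\underline R\,\underline v. \tag{3.10}
$$

The *label* $\widehat T$ of the cell is the least integer multiple of $\Delta$ that is at least $T$. The cell and its label determine the function

$$
g(\tau)=\underline R+\min\Big\{\frac{\tau-\widehat T}{\underline v},\ \frac{\tau-\widehat T}{(1+a)\underline v}\Big\}.
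$$

For every core index $k$, (3.6) gives $\tau_k\le\widehat T+(R_k-\underline R)v_j$, and hence $g(\tau_k)\le R_k$. If $k$ belongs to this very cell, (3.7) and (3.10) also give $\tau_k-\widehat T\ge(R_k-\underline R)\underline v-\Delta$. In that case

$$
g(\tau_k)\ge\underline R+\frac{R_k-\underline R}{1+a}-ah\underline R
\ge R_k-a(R_k-\underline R)-ah\underline R\ge(1-2ah)R_k.
$$

Let $\rho_k$ be the largest of 1 and the numbers $g(\tau_k)$ from all the occupied cells. Then

$$
(1-2ah)R_k\le\rho_k\le R_k\quad\text{throughout the core}. \tag{3.11}
$$

Note that $\rho_k$ is computed from the labeled cells alone, without knowing which of them contains $k$.

*Step 4: counting the labels.* For the first cell, the index $j$ in (3.10) is the first core index, which is known from Step 2. Since $0\le\tau_j-T\le2\Delta/a$, there are $O(\kappa)$ possible labels.

Now take two successive occupied cells, marking the data of the later one by primes. Let $u\ge1$ be the total number of row and column steps between them. By (3.7), $\tau_{j'}-\tau_j=(R_{j'}-R_j)v$ for some $v\in[v_{j'},v_j]$. Substitution into (3.10) gives

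$$
\begin{aligned}
T'-T-(\underline R'-\underline R)\underline v'
={}&(\underline R'-\underline R)(v_{j'}-\underline v')+(R_{j'}-R_j)(v-v_{j'})\\
&+(R_j-\underline R)(v_j-v_{j'}).
\end{aligned}
$$

The right side lies between 0 and $(R_{j'}-\underline R)(v_j-\underline v')$. Moreover,

$$
\begin{aligned}
R_{j'}-\underline R&\le\big(1+h-(1+h)^{-u}\big)\underline R'\le(u+1)h\underline R',\\
v_j-\underline v'&\le\big((1+a)^{u+1}-1\big)\underline v'\le2^{u+1}a\,\underline v'.
\end{aligned}
$$

The label $\widehat T$ confines $T$ to an interval of length $\Delta\le2^u\Delta'$. Given the two cells and $\widehat T$, the number $T'$ is therefore confined to a known interval of length at most $(2u+3)2^u\Delta'$. This leaves at most $12^u$ choices for $\widehat T'$. The numbers $u$ add up to $O(\kappa)$, so there are $e^{O(\kappa)}$ labelings in all.

*Step 5: choosing $M_j$ and estimating the error.* Sums now run over the core. Put $\sigma_j=\mu_j/\rho_j$ and $\sigma=\sum_j\sigma_j$. By (3.9) and (3.11), $\sigma\le2\Phi(X)$. Divide the core into blocks according to the value of

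$$
\Big\lceil\ \lceil\kappa\rceil\,\sigma^{-1}\sum\nolimits_{i\le j}\sigma_i\Big\rceil .
$$

There are at most $\lceil\kappa\rceil$ blocks, and they are determined by the choices already made. Within a block, the indices after the first have total $\sigma_j$-weight at most $\sigma/\kappa$.

Throughout each block take $M_j=(1+a)\underline v$, where $\underline v$ comes from the cell of the block's first index. These values form a nonincreasing sequence of length at most $\lceil\kappa\rceil$ drawn from $O(\kappa)$ numbers, so again there are $e^{O(\kappa)}$ possibilities. This completes the list.

We have $\theta_j:=v_j/M_j\in(0,1]$. The total decrease of $\log v_j$ across the core is at most $\log(\Lambda/p^3)\le3\ell$. Comparing each $v_j$ with the first one in its block, we obtain

$$
\sum\nolimits_j\sigma_j(1-\theta_j)\le\sum\nolimits_j\sigma_j\log\frac{M_j}{v_j}\le a\sigma+\frac\sigma\kappa\,3\ell\le7a\sigma. \tag{3.12}
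$$

By (3.6) and (3.11), the choice $q=q_j$, $r=\theta_jR_j+(1-\theta_j)\rho_j$ is feasible in (3.2). The convexity of $1/r$ then gives

$$
\psi_j(X)-b_j\le(1-\theta_j)\Big(\frac1{\rho_j}-\frac1{R_j}\Big)\le\frac{2ah(1-\theta_j)}{\rho_j}.
$$

By (3.12), the weighted error over the core is at most $14a^2h\sigma\le28\delta\,\Phi(X)$. Together with (3.8), this proves (3.5). □

**Enumeration algorithm for mixed bPOE.** *Given $p\le\delta\le1/64$ and a problem (2.1) with optimal value at least $p$:*

(a) *Form the list in Theorem 1 with $\delta/36$ and $p/36$ in place of $\delta$ and $p$.*

(b) *Solve (3.3) for every $\Psi$ in the list, and return a policy with the least value found.*

Applying (3.4) to the cost of an optimal policy shows that the output is $\delta$-optimal. The change of parameters multiplies $\kappa$ by a bounded factor, so $e^{O(\kappa)}$ calls are made. None of them depends on the answer to another.

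**Remark** The programs (3.3) still decompose by scenarios. A constraint $V_X(q)\le v$ on first-stage variables $q,v$ holds exactly when $[X(\xi)-q]_+\le v+s(\xi)$ for some $s(\cdot)$ with mean zero. The scenarios are then linked only through a subspace. That is the setting of Spingarn's method [21] and of progressive decoupling [16], which extend progressive hedging. We count only the programs, and make no claim about the iterations spent on each.

## 4 Lower bounds in the one-stage case

To see that the list cannot be made much shorter, we construct affine costs for which each threshold responds to its own decision variable. Fix $m\ge2$ and $0<h\le a\le1/2$, and let $\gamma=(1-h)/(1-a)\in[1,2]$. The scenarios are $i=0,1,\dots,2m$, with cumulative probabilities

$$
P_i=(1-h)^{2m-i},\qquad\text{so that }\ \pi(0)=P_0\ \text{ and }\ \pi(i)=hP_i\ \text{ for }i\ge1.
$$

Define base costs by

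$$
c_0=0,\qquad c_0-c_1=\frac\gamma{1-h},\qquad c_{i-1}-c_i=\frac{a\gamma^i}{1-h}\quad(i\ge2). \tag{4.1}
$$

Since $P_{i-1}\gamma^{i-1}=(1-a)P_i\gamma^i$, induction gives

$$
\sum\nolimits_{k\le i}\pi(k)(c_k-c_i)=P_i\gamma^i\qquad(i\ge1). \tag{4.2}
$$

For $j=1,\dots,m$ set

$$
d_j=\frac{\gamma^{2j}}{1-h/2},\qquad \tau_j=c_{2j}+d_j,\qquad \mu_j=\frac1{ZP_{2j}},\quad\text{where }Z=\sum_{k=1}^m\frac1{P_{2k}}. \tag{4.3}
$$

These thresholds will turn out to be indexed in decreasing order. The costs for $x\in\mathbb R^m$ are

$$
f(x,0)=c_0,\qquad f(x,2j-1)=c_{2j-1}+\frac{d_j(x_j-1)}{1-h},\qquad f(x,2j)=c_{2j}-d_j(x_j-1). \tag{4.4}
$$

Thus $x_j$ transfers cost between two adjacent scenarios while preserving their contribution to the mean.

**Lemma** *For $x$ in the cube $Q=[1-a/8,\,1+a/8]^m$,*

$$
\mathrm{bPOE}_{\tau_j}(f(x,\cdot))=P_{2j}\Big(1-\frac h{2x_j}\Big). \tag{4.5}
$$

*The objective on $Q$ is therefore the concave function*

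$$
F(x)=\frac1Z\Big(m-\frac h2\sum_{j=1}^m\frac1{x_j}\Big), \tag{4.6}
$$

*and $F\ge(1-h)^{2m}\ge e^{-4mh}$ there. The thresholds have spread at most $m\gamma^{2m}$, and they are equally spaced when $a=h$.*

**Proof** On $Q$ we have

$$
|f(x,i)-c_i|\le\frac a8\cdot\frac43\cdot\frac{\gamma^{i+1}}{1-h}\le\frac{a\gamma^i}{3(1-h)}.
$$

By (4.1), the values of $X=f(x,\cdot)$ decrease strictly with $i$. Take $q=f(x,2j)=\tau_j-d_jx_j$. From (4.2) and the preservation of means,

$$
V_X(q)=P_{2j}\gamma^{2j}+P_{2j}d_j(x_j-1)=P_{2j}d_j(x_j-h/2).
$$

Hence $b=V_X(q)/(\tau_j-q)$ equals the right side of (4.5), and

$$
\mathrm{prob}\{X>q\}=P_{2j-1}<b<P_{2j}=\mathrm{prob}\{X\ge q\}.
$$

The first inequality implies $\tau_j<\max X$, since $V_X(q)\le P_{2j-1}(\max X-q)$. The two together show that $q$ minimizes the convex function $q'\mapsto q'+V_X(q')/b$, with value $\tau_j$. Thus $V_X(q')/(\tau_j-q')\ge b$ for all $q'<\tau_j$, and (2.2) gives (4.5). Formula (4.6) follows, as does $F\ge P_0$.

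By (4.1) and (4.3), $\tau_j-\tau_{j+1}$ equals $\gamma^{2j}$ times a constant independent of $j$. The constant is positive, because the values (4.5) increase strictly with $j$. The spread is therefore $\sum_{j=0}^{m-2}\gamma^{2j}$, and the gaps are equal when $\gamma=1$. □

**Example: two thresholds and five scenarios.** Take $m=2$, $a=h=1/2$ and $x=(1+t/4,\,1-t/4)$ with $|t|\le1/4$. After an affine change of scale, the costs and their probabilities are

$$
(15,\ 9+2t,\ 6-t,\ 3-2t,\ t)\qquad\text{and}\qquad\big(\tfrac1{16},\tfrac1{16},\tfrac18,\tfrac14,\tfrac12\big),
$$

and the objective is

$$
\tfrac45\,\mathrm{bPOE}_{10}+\tfrac15\,\mathrm{bPOE}_4=\frac25\Big(1-\frac4{16-t^2}\Big).
$$

Its minimizers are the two endpoints of the interval. This solution set is disconnected, so no continuous change of variables can produce it from the solution set of a convex program.

For a quantitative statement we hide one good decision among many candidates, in the manner usual for oracle lower bounds [14]. The use of midpoints to keep a convex set from serving two candidates is in the spirit of the midpoint lemma of [9].

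**Theorem 2** *Let $\delta>0$, and take the data (4.1)–(4.4). Suppose that, for every nonempty polytope $C\subset Q$, a method in the solver model returns a $\delta$-optimal point of $C$ with probability at least $2/3$, using at most $K$ calls. Then*

$$
K+1\ \ge\ \frac23\Big(\frac{a^2h}{2^{15}\delta}\Big)^{\lfloor m/2\rfloor/2}. \tag{4.7}
$$

**Proof** Let $k=\lfloor m/2\rfloor\ge m/3$. Choose a maximal set of points $z^1,\dots,z^J$ in $[-a/16,a/16]^k$ whose mutual distances are at least $\varrho=(15k\delta/h)^{1/2}$. The balls of radius $\varrho$ about them cover that cube, and each has volume at most $(18\varrho^2/k)^{k/2}$. Hence

$$
J\ge\Big(\frac{a^2h}{2^{15}\delta}\Big)^{k/2}.
$$

It remains to prove $K+1\ge2J/3$, and we may assume $J\ge2$.

Let $y^s=(1,\dots,1)+(z^s,-z^s)$, with a zero appended to $(z^s,-z^s)$ if $m$ is odd. Define $x^s$ by $x^s_j=1/y^s_j$. Then $x^s\in Q$, and all these points have the same value

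$$
F(x^s)=F_0:=(m/Z)(1-h/2).
$$

For $s\ne s'$ we have $\|y^s-y^{s'}\|^2\ge2\varrho^2\ge10m\delta/h$, so

$$
\sum_j\frac2{x_j^s+x_j^{s'}}=m-\sum_j\frac{(y_j^s-y_j^{s'})^2}{2(y_j^s+y_j^{s'})}\le m-\frac{\|y^s-y^{s'}\|^2}5\le m-\frac{2m\delta}h.
$$

Let $B$ be the convex hull of all the midpoints $(x^s+x^{s'})/2$ with $s\ne s'$. By (4.6) and concavity,

$$
F\ge F_0+\delta m/Z>(1+\delta)F_0\quad\text{on }B. \tag{4.8}
$$

Our feasible sets are the polytopes $C_s=\mathrm{conv}(B\cup\{x^s\})$. By (4.8), a $\delta$-optimal point for $C_s$ must lie in $C_s\setminus B$.

We claim that, for $s\ne s'$, every segment from a point $w\in C_s$ to a point $w'\in C_{s'}$ meets $B$. Write $w=\lambda x^s+(1-\lambda)u$ and $w'=\lambda'x^{s'}+(1-\lambda')u'$ with $u,u'\in B$. The claim is clear if $\lambda\lambda'=0$. Otherwise the point $(\lambda'w+\lambda w')/(\lambda+\lambda')$ gives equal weights to $x^s$ and $x^{s'}$, and so belongs to $B$. In particular, the sets $C_s\setminus B$ are pairwise disjoint.

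For each admissible $G$, fix a minimizer $u_G$ over $B$. If points of two different sets $C_s$ had values below $G(u_G)$, the claim and quasi-convexity would give a point of $B$ with a value below $G(u_G)$. Thus $u_G$ minimizes $G$ over $C_s$ for all but at most one $s$. Let the solver return $u_G$ whenever that is a valid answer.

Fix the random choices of the method, and follow its run for at most $K$ calls with every answer taken to be $u_G$. For all but at most $K$ indices $s$, this is its actual run on $C_s$. The common output of those runs lies in at most one of the sets $C_s\setminus B$. The method therefore succeeds on at most $K+1$ of the $J$ problems. Averaging over its random choices gives $K+1\ge2J/3$. □

With the five scenarios and two thresholds of the example, but with both $x_1$ and $x_2$ free, (4.7) already requires $\Omega(\delta^{-1/2})$ calls, whereas one threshold needs one call. Exponential growth does not depend on rare events either. For small $\delta$, take $m=\lfloor(2^{19}\delta)^{-1/3}\rfloor$ and $a=h=1/m$. The thresholds are then equally spaced, the optimal value is at least $1/16$, and $e^{\Omega(\delta^{-1/3})}$ calls are needed.

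The product $a^2h$ in (4.7) is the same one that controlled the error in Theorem 1, and this is why the bounds match. Let $K(\delta,p,\Lambda)$ be the least number of calls with which a method can find a $\delta$-optimal policy, with probability at least $2/3$, in every problem (2.1) having spread at most $\Lambda$ and optimal value at least $p$.

**Theorem 3** *There are absolute constants $\delta_0,A_1,A_2>0$ such that, whenever $0<p\le\delta\le\delta_0$ and $\delta^{-1/3}\log(1/p)\le\Lambda\le\infty$,*

$$
e^{A_1\kappa}\le K(\delta,p,\Lambda)\le e^{A_2\kappa}, \tag{4.9}
$$

*with $\kappa$ as in (2.6). The upper bound is achieved by a deterministic, nonadaptive method with convex objectives. The lower bound holds already for one-stage problems with affine costs on polytopes. When $\Lambda\le1/p$, it holds with equally spaced thresholds.*

**Proof** The upper bound comes from the enumeration algorithm. For the lower bound take $m=\lfloor2^{-23}\kappa\rfloor$. Since $\kappa\ge\delta^{-1/3}L$, a small enough $\delta_0$ ensures $m\ge L\ge3$.

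We always have $m\le\kappa\le L/\delta\le p^{-2}$. If $\Lambda\le p^{-2}$, then $\ell\le3L$, and so $\kappa\le3\delta^{-1/3}L\le3\Lambda$. In every case, therefore, $m\le\Lambda$. The number $\ell'=L+\log(\Lambda/m)$ satisfies $\ell'\ge L$ and $\ell\le\ell'+2L\le3\ell'$. Choose

$$
h=\frac L{4m},\qquad a=\min\Big\{\frac12,\ \frac{\ell'}{4m}\Big\}.
$$

By the lemma, the optimal value is at least $e^{-4mh}=p$. Also $\log\gamma\le2(a-h)\le(\ell'-L)/(2m)$, so the spread is at most $\Lambda$. Finally,

$$
a^2h\ge\min\Big\{\frac L{16m},\ \frac{L\ell^2}{576m^3}\Big\}\ge2^{19}\delta. \tag{4.10}
$$

Theorem 2 gives $K+1\ge\frac23\,4^{\lfloor m/2\rfloor}\ge2^m/3$, which is the desired bound.

If $\Lambda\le1/p$, then $\ell\le2L$, and (4.10) remains true with $a=h$. That choice makes the thresholds equally spaced. □

When $\Lambda\le1/p$, the number $\kappa$ is of order $\delta^{-1/3}L$. When $\Lambda=\infty$, it equals $L/\delta$. These are the two cases in (1.2).

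## 5 Running time in the linear case

The polytopes in Theorem 2 are hidden from the method and may have long descriptions. One might hope that explicit constraints would allow a smaller exponent. A standard complexity assumption rules this out.

We use two published results. First, by [7], the exponential time hypothesis implies that satisfiability of 3-CNF formulas with $\nu_0$ clauses cannot be decided in time $2^{o(\nu_0)}$. Second, the nearly linear PCP theorem of Dinur [4], which builds on [1], provides a rational constant $\varepsilon_0>0$ and a polynomial-time map from such formulas to 3-CNF formulas with $\nu\le\nu_0(\log\nu_0)^{O(1)}$ clauses. A satisfiable formula is mapped to a satisfiable one. An unsatisfiable formula is mapped to one in which every assignment violates at least $\varepsilon_0\nu$ clauses.

**Theorem 4** *Consider problems (2.1) with explicitly listed scenarios, affine costs, polytopes given by linear inequalities, equally spaced thresholds, and optimal value at least $1/16$. Let the data be rational, with encoding length $S$, and let $1/\delta$ be a positive integer. For deterministic algorithms that find a $\delta$-optimal policy, the following hold.*

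(a) *Running time $(S/\delta)^{O(\delta^{-1/3})}$ is achievable.*

(b) *Running time polynomial in $S$ and $1/\delta$ is impossible unless $\mathrm P=\mathrm{NP}$.*

(c) *Under the exponential time hypothesis, running time $(S/\delta)^{O(\delta^{-1/3+\varepsilon})}$ is impossible for every fixed $\varepsilon\in(0,1/3)$.*

*Parts (b) and (c) hold already for one-stage problems.*

**Proof** For (a), apply Theorem 1 with $\Lambda=m$ and with $\delta'=\delta/64$ in place of both $\delta$ and $p$. Then $\kappa=O(\delta^{-1/3}\log(S/\delta))$. The proof of that theorem remains valid with $L$ and $\ell$ rounded up to integers, and it enumerates the list using rational parameters of length polynomial in $S$ and $1/\delta$.

In (3.2), replace $1/r$ by its linear interpolant at the powers of $1+\delta'$, continued as a constant after the first power exceeding $(\delta')^{-2}$. On $r\ge1$ this function is convex and lies between $1/r$ and $(1+\delta')/r+(\delta')^2$. Each subproblem becomes a linear program of size polynomial in $S$ and $1/\delta$. The best policy found is within a factor $1+39\delta'\le1+\delta$ of optimal.

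For (b) and (c), take a formula with $\nu$ clauses produced by the map above. By repeating literals, we may assume that each clause has exactly three. Introduce a variable $z_o\in[-1,1]$ for each of the $3\nu$ literal occurrences $o$. Require $z_o=z_{o'}$ for equal literals and $z_o=-z_{o'}$ for opposite ones, and require the three variables of each clause to have sum at least $-1$. The resulting polytope contains $z=0$.

Use the data of Sect. 4 with $m=6\nu$ and $a=h=1/m$, and put $x=(1,\dots,1)+\alpha(z,-z)$ with $\alpha=1/(8m)$. These data are rational and have length polynomial in $\nu$. By the lemma, the thresholds are equally spaced, $F\ge(1-1/m)^{2m}\ge1/16$, and

$$
F=\frac1Z\Big(m-h\sum_o\frac1{1-\alpha^2z_o^2}\Big).
$$

Let $F_1<m/Z$ be the value of this expression when every $|z_o|=1$. Always $F\ge F_1$, and a satisfying assignment attains $F_1$.

If the formula is unsatisfiable, take any feasible $z$ and round it to a truth assignment by signs, breaking ties consistently. In a violated clause, the three variables are nonpositive with sum at least $-1$, so one of them has $|z_o|\le1/3$. There are at least $\varepsilon_0\nu$ such clauses, and therefore

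$$
F-F_1\ge\varepsilon_0\nu\,\frac hZ\Big(\frac1{1-\alpha^2}-\frac1{1-\alpha^2/9}\Big)\ge\frac{\varepsilon_0}{432m^3}\cdot\frac mZ.
$$

With $1/\delta=\lceil432m^3/\varepsilon_0\rceil$, a $\delta$-optimal point thus has value at most $(1+\delta)F_1$ exactly when the formula is satisfiable. This proves (b). An algorithm as in (c) would decide satisfiability in time $\exp(O(\nu^{1-3\varepsilon}\log\nu))=2^{o(\nu_0)}$, contrary to the hypothesis. □
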